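# The Optimal Rate Region of Hierarchical Secure Aggregation with Arbitrary User Association

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical secure aggregation (HSA), $K$ users send masked inputs through $N$ relays to a server. The server must learn the input sum and nothing more, and each relay must learn nothing. Zhang, Li, Wan, Sun, Ji and Caire found the optimal communication and key rates when $N=K$ and every user is associated with $B\le K-1$ cyclically consecutive relays. They left open the case $B=K$ and the case of general association. We solve both problems in their model, which has uniform inputs, a trusted key dealer, perfect security, and no collusion or dropouts. For every association graph and every finite field, we determine the optimal rate region, with a separate rate for each link, each individual key and the source key. The region is a projection of an explicit polyhedron whose main inequalities are indexed by partitions of the users. Linear schemes achieve it, and the converse holds for all schemes. We evaluate the region in closed form for all biregular graphs with $K\ge N$ and for all complete graphs. For $B=K$ the optimal individual key rate is $1/(K-1)$, which proves a stronger form of the conjecture of Zhang et al. In complete graphs with $2\le K<N$, the individual key rate trades off against both the upload rate and the source key rate.

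## I. Introduction

### A. Secure Aggregation in Federated Learning

A federated learning server needs only the sum of its users' model updates, and an individual update can reveal private training data. Secure aggregation [2] therefore hides the updates behind keys that cancel in the sum. In the information-theoretic version of the problem, secrecy is perfect, and one asks how short the messages and keys can be. Zhao and Sun [3] answered this question for users connected directly to the server.

### B. Secure Aggregation in Hierarchical Networks

HSA [4] places a layer of untrusted relays between the users and the server. In [4], each user has one relay. Zhang, Li, Wan, Sun, Ji and Caire [1] considered $K$ users and $K$ relays, with each user attached to $B$ consecutive relays on a cycle. Let $R_X$, $R_Y$, $R_Z$ and $R_{Z_\Sigma}$ denote the upload rate per user, the average upload rate per relay, the individual key rate and the source key rate. Their main theorem states that for $B\le K-1$ the optimal region is

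$$R_X\ge 1,\qquad R_Y\ge \frac1B,\qquad R_Z\ge \frac1B,\qquad R_{Z_\Sigma}\ge\max\Big\{1,\frac KB-1\Big\}. \tag{1}$$

Two questions remained. The first concerns $B=K$, where [1] places the optimal $R_Z$ between $1/K$ and $1/(K-1)$. It shows that the tuple $(1,\frac1{K-1},\frac1K,1)$ is not achievable for $K=2$, and conjectures the same for $K\ge3$. The second question asks for the optimal rates under general association patterns.

### C. Summary of Contributions

We keep the protocol and the security model of [1] and prove the following.

- Theorem 1 gives the optimal rate region for any numbers of users and relays and any association graph. All links and all keys may have different rates.
- Theorem 2(a) extends (1) to every incomplete biregular graph with at least as many users as relays. In particular, (1) does not depend on the cyclic structure.
- Theorem 2(b) and (c) give the region in closed form for every complete graph with at least two users and two relays. This settles the case $B=K$ of [1].

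The main new ingredient is a single parameter that measures how strongly the keys are correlated. In the converse it is the total correlation of the keys. In the scheme it is the dimension of the space in which the keys of different users cancel. We show that these two quantities obey the same partition inequalities.

### D. Related Work

The closest work after [1] is that of Xu, Han, Wan and Ge [5], who study incomplete biregular graphs with colluding relays and users. They find the optimal communication rates below certain collusion thresholds, together with key bounds that are tight for some cyclic networks. Their server is trusted, so their results and ours do not imply one another.

Multiple association also appears in the work of Egger et al. [6] and Lu et al. [7]. Those papers study communication cost and allow communication between relays or through a further layer. The single-association model has been extended to heterogeneous security [8], dropouts [9] and groupwise keys [10]. Hu and Ulukus [11] study unequal individual key rates in a one-hop problem. To our knowledge, neither of the two questions above has been answered before.

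Our scheme uses two principles from [1]. All users encode for one common linear decoder, as in gradient coding [12], and the aggregated keys fill the kernel of that decoder. To carry this out on an arbitrary graph, we use Rado's theorem [13], [14] and Lovász's formula for generic hyperplane sections [15], which Raz and Wigderson [16] extended to higher codimension.

*Paper Organization.* Section II defines the problem and Section III states the results. Section IV gives two examples. Sections V and VI prove the two directions of Theorem 1, and Section VII derives Theorem 2.

*Notation Convention.* We write $[n]=\{1,\dots,n\}$. For $\mathcal G\subseteq[K]$, we write $\mathcal G^c=[K]\setminus\mathcal G$ and $Z_{\mathcal G}=(Z_k)_{k\in\mathcal G}$. For subspaces $V_1,\dots,V_K$, we write $V_{\mathcal G}=\sum_{k\in\mathcal G}V_k$. Entropies are in $q$-ary units.

## II. Problem Description

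There are $K\ge2$ users, $N\ge 1$ relays and one server. User $k$ is associated with an arbitrary set $\mathcal B_k\subseteq[N]$ of relays, and Relay $i$ serves the users in $\mathcal U_i=\{k:i\in\mathcal B_k\}$.

Fix a finite field $\mathbb F_q$. The inputs $W=(W_1,\dots,W_K)$ are independent and uniform on $\mathbb F_q^L$, where the scheme may choose $L$. Their sum is $S=\sum_kW_k$. A trusted dealer draws a source key $Z_\Sigma$ independently of $W$. It computes the individual keys $Z=(Z_1,\dots,Z_K)$ from $Z_\Sigma$ and gives $Z_k$ to User $k$.

In the first hop, User $k$ sends Relay $i$ a function $X_{k,i}$ of $(W_k,Z_k)$. This message is empty if $i\notin\mathcal B_k$. In the second hop, Relay $i$ sends the server a function $Y_i$ of its view $X_{:,i}=(X_{k,i})_{k\in[K]}$. With $Y=(Y_1,\dots,Y_N)$, we require

$$\text{[Recovery]}\qquad H(S\mid Y)=0, \tag{2}$$

$$\text{[Server security]}\qquad I(Y;W\mid S)=0, \tag{3}$$

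$$\text{[Relay security]}\qquad I(X_{:,i};W)=0,\quad i\in[N]. \tag{4}$$

*Performance metrics.* A nonnegative vector

$$\mathbf R=\big((R_{X,k,i})_{k,i},\ (R_{Y,i})_i,\ (R_{Z,k})_k,\ R_{Z_\Sigma}\big),$$

with $R_{X,k,i}=0$ for $i\notin\mathcal B_k$, is *achievable* if some scheme satisfies (2)–(4) while $X_{k,i}$, $Y_i$, $Z_k$ and $Z_\Sigma$ have at most $LR_{X,k,i}$, $LR_{Y,i}$, $LR_{Z,k}$ and $LR_{Z_\Sigma}$ symbols. The optimal rate region $\mathcal R^*_{\rm full}$ is the closure of the set of achievable vectors.

The four rates of [1] summarize $\mathbf R$ through

$$R_X\ge\max_k\sum_iR_{X,k,i},\qquad R_Y\ge\frac1N\sum_iR_{Y,i},\qquad R_Z\ge\max_kR_{Z,k}. \tag{5}$$

We write $\mathcal R^*$ for the closure of the set of tuples $(R_X,R_Y,R_Z,R_{Z_\Sigma})$ that satisfy (5) for some achievable $\mathbf R$.

## III. Main Result

A *split* of $[K]$ is a list $(\mathcal T;\mathcal G_1,\dots,\mathcal G_m)$ of disjoint sets with union $[K]$. The *groups* $\mathcal G_j$ are nonempty. We allow $\mathcal T=\emptyset$, and we allow $m=0$.

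Given nonnegative numbers $x_{k,i}$ and $y_i$, put $y=\sum_iy_i$ and $x_i(\mathcal G)=\sum_{k\in\mathcal G}x_{k,i}$, and define

$$v(\mathcal G)=\sum_{l\in[N]}\min\{y_l,x_l(\mathcal G)\},\qquad v_i(\mathcal G)=\sum_{l\in[N]\setminus\{i\}}\min\{y_l,x_l(\mathcal G)\}. \tag{6}$$

If $x_{k,i}$ and $y_i$ are read as link capacities, then $v(\mathcal G)$ is the maximum flow from $\mathcal G$ to the server. Likewise, $v_i(\mathcal G)$ is the maximum flow that avoids Relay $i$.

**Theorem 1.** *Consider the problem of Section II with any association graph and any finite field. A rate vector $\mathbf R$ lies in $\mathcal R^*_{\rm full}$ if and only if there exist $x_{k,i}\ge0$, $y_i\ge0$ and $t\in[0,1]$ such that, for all $k\in[K]$, all $i\in[N]$ and all splits $(\mathcal T;\mathcal G_1,\dots,\mathcal G_m)$,*

$$x_{k,i}\le\min\{R_{X,k,i},\,R_{Z,k},\,y_i\},\qquad y_i\le R_{Y,i}, \tag{C1}$$

$$v(\{k\})\ge1,\qquad v_i(\{k\})\ge1-t, \tag{C2}$$

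$$R_{Z_\Sigma}\ge y-1,\qquad R_{Z_\Sigma}\ge x_i([K]), \tag{C3}$$

$$\sum_{k\in\mathcal T}R_{Z,k}+\sum_{j=1}^m\big(v(\mathcal G_j)-1+t\big)\ \ge\ y-1+t, \tag{C4}$$

$$\sum_{k\in\mathcal T}(R_{Z,k}-x_{k,i})+\sum_{j=1}^m\big(v_i(\mathcal G_j)-1+t\big)\ \ge\ t. \tag{C5}$$

*The region does not change if only linear schemes are allowed.*

Each quantity in (6) is a minimum of finitely many linear forms, and it occurs only on the larger side of an inequality. Hence (C1)–(C5) define a rational polyhedron $\mathcal P$ in the variables $(\mathbf R,(x_{k,i}),(y_i),t)$. The theorem says that $\mathcal R^*_{\rm full}$ is the projection of $\mathcal P$ onto $\mathbf R$. Projections of polyhedra are closed, so $\mathcal R^*$ is obtained by adding (5) and projecting again.

**Theorem 2.** *Let $K,N\ge2$. Suppose that every user has $B\ge1$ relays and every relay has $KB/N$ users.*

*(a) If $B\le N-1$ and $K\ge N$, then $\mathcal R^*$ is given by*

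$$R_X\ge1,\quad R_Y\ge\frac1B,\quad R_Z\ge\frac1B,\quad R_{Z_\Sigma}\ge\max\Big\{\frac KN,\frac NB-1\Big\}.$$

*(b) If $B=N$ and $K\ge N$, then $\mathcal R^*$ is given by*

$$R_X\ge1,\quad R_Y\ge\frac1{N-1},\quad R_Z\ge\frac{K}{N(K-1)},\quad R_{Z_\Sigma}\ge\frac KN.$$

*(c) If $B=N$ and $K<N$, then $\mathcal R^*$ is given by*

$$R_X\ge1,\quad R_Y\ge\frac1{N-1},\quad R_Z\ge\frac1{N-1},\quad R_{Z_\Sigma}\ge\frac KN,$$

$$(K-1)R_Z+(N-K)\min\Big\{\frac{R_X}N,\frac{R_{Z_\Sigma}}K\Big\}\ge1. \tag{7}$$

The theorems have the following implications.

1. *Cyclic association.* For $N=K$, part (a) recovers (1). Part (b) shows that the region for $B=K$ equals the region for $B=K-1$. Thus $R_Z\ge1/(K-1)$ however large the other three rates are, which proves the conjecture of [1].

2. *Trade-offs.* In part (c), no scheme minimizes all four rates together. The smallest individual keys require a larger upload and a larger source key.

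3. *Unrestricted individual keys.* Suppose that the rates $R_{Z,k}$ may be arbitrarily large. The group terms in (C4) and (C5) are nonnegative by (C2), so only splits with $\mathcal T=\emptyset$ matter. Their inequalities, and (C2), can only weaken as $t$ grows. At $t=1$, subadditivity of $v$ and $v_i$ leaves only the split $(\emptyset;[K])$. Conditions (C2), (C4) and (C5) then become
$$\sum_ix_{k,i}\ge1,\qquad y_i\le x_i([K]),\qquad y-y_i\ge1. \tag{8}$$
The exponentially many splits are therefore needed only to account for the individual keys.

## IV. Examples

**Example 1 (individual keys versus upload).** Let $K=2$ and $N=B=3$. We give schemes for the two ends of the trade-off (7). All key symbols below are independent and uniform.

For the first scheme, let $W_k=(a_k,b_k)$ and give User $k$ one key symbol $Z_k$. The user sends $a_k+Z_k$, $b_k+Z_k$ and $Z_k$ to the three relays. Each relay sees two independently masked symbols and forwards their sum. The server's view is equivalent to $(S,Z_1+Z_2)$. The rates are $(\frac32,\frac12,\frac12,1)$.

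For the second scheme, let $W_k=(a_{k,r},b_{k,r})_{r\in\mathbb Z_3}$ and index the relays by $\mathbb Z_3$. Both users hold the four key symbols $\eta,\zeta_0,\zeta_1,\zeta_2$. For each $r$ they send:

| | to Relay $r$ | to Relay $r+1$ | to Relay $r+2$ |
|---|---|---|---|
| User 1 | $b_{1,r}+\eta-\zeta_r$ | $a_{1,r}-b_{1,r}+\zeta_r$ | nothing |
| User 2 | $a_{2,r}-\eta$ | nothing | $b_{2,r}-a_{2,r}+\zeta_r$ |

The four masks at Relay $r$ are $\eta-\zeta_r$, $-\eta$, $\zeta_{r-1}$ and $\zeta_{r-2}$. They are independent, so (4) holds. For each $r$, the relays forward the three column sums, which are

$$p_r=b_{1,r}+a_{2,r}-\zeta_r,\qquad (a_{1,r}+a_{2,r})-p_r,\qquad (b_{1,r}+b_{2,r})-p_r.$$

The vector $(p_0,p_1,p_2)$ is uniform and independent of $W$, so (2) and (3) hold. The rates are $(1,\frac12,\frac23,\frac23)$. Both schemes meet (7) with equality. ◊

**Example 2 (source key versus relay upload).** Let $N=K+1$ and $\mathcal B_k=\{k,N\}$, so that each user has one private relay and one shared relay. Leave the first-hop rates and the individual keys unrestricted. By (C1) and (8), we have $y_k\ge1-x_{k,N}$ and $y_N\ge x_N([K])/K$. Together with (C3), this gives

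$$\sum_iR_{Y,i}\ \ge\ K-\frac{K-1}{K}R_{Z_\Sigma}.$$

For $\frac{K(K-1)}{2K-1}\le R_{Z_\Sigma}\le K-1$, the choice $x_{k,N}=y_N=R_{Z_\Sigma}/K$ and $x_{k,k}=y_k=1-R_{Z_\Sigma}/K$ satisfies (C3) and (8) and attains this bound. Using the shared relay shortens the second hop, but it takes more randomness to keep that relay ignorant. ◊

## V. General Scheme

Rational points are dense in $\mathcal P$, so it suffices to achieve $\mathbf R$ at a rational point of $\mathcal P$. Choose $L$ so that $L$ times each coordinate of this point is an integer, and put

$$c=L(1-t),\qquad d_k=LR_{Z,k},\qquad s=LR_{Z_\Sigma}.$$

We design the linear maps over the algebraic closure $\mathbb F$ of $\mathbb F_q$ and return to $\mathbb F_q$ in Section V-D.

### A. Algebraic Tools

A property of points of an affine space over $\mathbb F$ is *generic* if it holds outside the zero set of a nonzero polynomial. Since $\mathbb F$ is infinite, finitely many generic properties can be satisfied together. If a matrix with polynomial entries has rank at least $r$ at one point, then it has rank at least $r$ generically.

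**Lemma 1 (Rado [13], in the defect form of Perfect [14]).** *Let $V_1,\dots,V_K$ be subspaces of a finite-dimensional space, and let $n_1,\dots,n_K\ge0$ be integers. There exist linear maps $\mathbf C_k:\mathbb F^{n_k}\to V_k$ with*

$$\dim\sum_k\operatorname{im}\mathbf C_k\ \ge\ \min_{\mathcal T\subseteq[K]}\Big(\sum_{k\in\mathcal T}n_k+\dim V_{\mathcal T^c}\Big).$$

This is the formula for a largest independent partial transversal, applied to the family that contains $n_k$ copies of a basis of $V_k$ for each $k$.

**Lemma 2 (after Lovász [15] and Raz and Wigderson [16]).** *Let $V_1,\dots,V_K$ be subspaces of a finite-dimensional space $E$, each of dimension at least $c$. A generic linear map $\mathbf D:E\to\mathbb F^c$ maps every $V_k$ onto $\mathbb F^c$ and satisfies*

$$\dim\sum_k(V_k\cap\ker\mathbf D)\ \ge\ \min\sum_{j=1}^m(\dim V_{\mathcal G_j}-c), \tag{9}$$

*where the minimum is over all partitions $\{\mathcal G_1,\dots,\mathcal G_m\}$ of $[K]$.*

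The genericity result in [16] assumes characteristic zero or a large characteristic. We need every characteristic, so the Appendix gives a proof.

### B. Message Spaces

The message $Y_i$ will lie in $E_i=\mathbb F^{Ly_i}$. Let $E=\bigoplus_iE_i$, with projections $\pi_i:E\to E_i$. The message $X_{k,i}$ will lie in a subspace $V_{k,i}\subseteq E_i$.

To choose these subspaces, take a Vandermonde matrix with $Ly_i$ rows and $Lx_i([K])$ distinct evaluation points. Give disjoint sets of $Lx_{k,i}$ columns to the users, and let $V_{k,i}$ be the span of the columns of User $k$. Then

$$\dim\sum_{k\in\mathcal G}V_{k,i}=L\min\{y_i,x_i(\mathcal G)\}.$$

In particular, $\dim V_{k,i}=Lx_{k,i}$ by (C1). Put $V_k=\bigoplus_lV_{k,l}$ and $V_k^{(i)}=\bigoplus_{l\ne i}V_{k,l}$, so that

$$\dim V_{\mathcal G}=Lv(\mathcal G),\qquad\dim V^{(i)}_{\mathcal G}=Lv_i(\mathcal G). \tag{10}$$

The server's decoder will be a map $\mathbf D=(\mathbf D_1,\mathbf D_2):E\to\mathbb F^c\oplus\mathbb F^{Lt}=\mathbb F^L$. Each user's mask will vanish under $\mathbf D_1$ on its own. Under $\mathbf D_2$, only the sum of all masks will have to vanish.

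By (C2), all the spaces $V_k$ and $V_k^{(i)}$ have dimension at least $c$. Fix $\mathbf D_1$ so that the conclusion of Lemma 2 holds for every nonempty subfamily of $(V_k)_k$ and, for each $i$, for every nonempty subfamily of $(V_k^{(i)})_k$. Put

$$Q=\ker\mathbf D_1,\qquad Q_k=V_k\cap Q,\qquad Q_k^{(i)}=V_k^{(i)}\cap Q.$$

Then

$$\dim Q=L(y-1+t),\qquad\dim Q_k\ge Lt,\qquad\pi_i(Q_k)=V_{k,i}. \tag{11}$$

The first two statements follow from the surjectivity of $\mathbf D_1$ and from $v(\{k\})\ge1$. For the third, let $w\in V_{k,i}$. Since $\mathbf D_1$ maps $V_k^{(i)}$ onto $\mathbb F^c$, some $w'\in V_k^{(i)}$ has $\mathbf D_1w'=-\mathbf D_1w$. Then $w+w'\in Q_k$ and $\pi_i(w+w')=w$.

### C. Key Design

**Lemma 3.** *There exist linear maps $\mathbf D_2:E\to\mathbb F^{Lt}$ and $\mathbf C_k:\mathbb F^{d_k}\to Q_k$ with the following properties.*

1. *$\mathbf D_2(Q_k)=\mathbb F^{Lt}$ for every $k$.*
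2. *$\sum_k\operatorname{im}\mathbf C_k=Q$.*
3. *For every $i$, the map*
$$\Phi_i:\bigoplus_k\mathbb F^{d_k}\to\Big(\bigoplus_kV_{k,i}\Big)\oplus\mathbb F^{Lt},\qquad(u_k)_k\mapsto\Big((\pi_i\mathbf C_ku_k)_k,\ \mathbf D_2\sum_k\mathbf C_ku_k\Big)$$
*is onto. Here the direct sum of the $V_{k,i}$ is external.*

*Proof.* Each requirement says that a matrix whose entries are polynomials in $(\mathbf D_2,\mathbf C_1,\dots,\mathbf C_K)$ has full row rank. It therefore suffices to satisfy the requirements one at a time.

For a fixed $k$, property 1 can be satisfied because $\dim Q_k\ge Lt$.

For property 2, apply Lemma 1 to the spaces $Q_k$ with $n_k=d_k$, and bound $\dim Q_{\mathcal T^c}$ by (9) and (10). The resulting images together span a space of dimension at least

$$\min_{\text{splits}}\Big(\sum_{k\in\mathcal T}d_k+\sum_j\big(Lv(\mathcal G_j)-c\big)\Big).$$

By (C4), this is at least $L(y-1+t)=\dim Q$.

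For property 3, fix $i$ and put $n_k=d_k-Lx_{k,i}$, which is nonnegative by (C1). Apply Lemma 1 to the spaces $Q_k^{(i)}$, again using (9) and (10). We obtain maps $\mathbf C_k'':\mathbb F^{n_k}\to Q_k^{(i)}$ whose images span a space $M$ with

$$\dim M\ge\min_{\text{splits}}\Big(\sum_{k\in\mathcal T}n_k+\sum_j\big(Lv_i(\mathcal G_j)-c\big)\Big)\ge Lt.$$

The last step is (C5). Choose $\mathbf D_2$ with $\mathbf D_2(M)=\mathbb F^{Lt}$.

By (11), there are linear maps $\mathbf C_k':V_{k,i}\to Q_k$ such that $\pi_i\mathbf C_k'$ is the identity. Identify $\mathbb F^{d_k}$ with $V_{k,i}\oplus\mathbb F^{n_k}$ and set $\mathbf C_k(u_k',u_k'')=\mathbf C_k'u_k'+\mathbf C_k''u_k''$. The first component of $\Phi_i$ is then $(u_k')_k$. With this component fixed, varying $(u_k'')_k$ gives every value of the second component. Hence $\Phi_i$ is onto. ∎

Fix maps as in Lemma 3. The individual keys will be drawn from the space

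$$\Omega=\Big\{(u_k)_k\in\bigoplus_k\mathbb F^{d_k}:\ \mathbf D_2\sum_k\mathbf C_ku_k=0\Big\}.$$

The masks seen by the server and by Relay $i$ are given by

$$\Psi_0:\Omega\to\ker\mathbf D,\quad u\mapsto\sum_k\mathbf C_ku_k,\qquad\qquad\Psi_i:\Omega\to\bigoplus_kV_{k,i},\quad u\mapsto(\pi_i\mathbf C_ku_k)_k.$$

By property 2, every vector of $\ker\mathbf D\subseteq Q$ has the form $\sum_k\mathbf C_ku_k$, and such a $u$ lies in $\Omega$. So $\Psi_0$ is onto. By property 3, each $\Psi_i$ with $i\in[N]$ is onto.

Property 1 and $\mathbf D_1(V_k)=\mathbb F^c$ give $\mathbf D(V_k)=\mathbb F^L$. We may therefore choose input encoders

$$\mathbf A_k:\mathbb F^L\to V_k\quad\text{with}\quad\mathbf D\mathbf A_k=\mathbf I_L. \tag{12}$$

It also follows that $\dim\ker\mathbf D=L(y-1)$. The target of $\Psi_i$ has dimension $Lx_i([K])$. By (C3), none of these dimensions exceeds $s$. So for each $i\in\{0,\dots,N\}$, some linear map $\mathbf H:\mathbb F^s\to\Omega$ makes $\Psi_i\mathbf H$ onto. Taking $\mathbf H$ generic, we ensure that

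$$\Psi_0\mathbf H,\ \Psi_1\mathbf H,\ \dots,\ \Psi_N\mathbf H\quad\text{are all onto.} \tag{13}$$

### D. The Scheme and Its Security

The bases of the $V_{k,i}$ and the matrices $\mathbf D$, $\mathbf A_k$, $\mathbf C_k$, $\mathbf H$ have finitely many entries, so all entries lie in a finite field $\mathbb F_{q^e}$. The properties established above are matrix identities and rank conditions, so they hold over $\mathbb F_{q^e}$. From now on, all spaces are taken over this field. We identify $e$ symbols of $\mathbb F_q$ with one symbol of $\mathbb F_{q^e}$ by an $\mathbb F_q$-linear bijection. This preserves sums and rates, and the input length becomes $eL$.

Let $Z_\Sigma$ be uniform on $\mathbb F_{q^e}^s$, and set

$$(Z_1,\dots,Z_K)=\mathbf HZ_\Sigma,\qquad X_{k,i}=\pi_i(\mathbf A_kW_k+\mathbf C_kZ_k),\qquad Y_i=\sum_kX_{k,i}.$$

The vector $X_{k,i}\in V_{k,i}$ is sent as its $Lx_{k,i}$ coordinates. By (C1), all rate constraints hold, and $X_{k,i}$ is empty when $i\notin\mathcal B_k$.

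**Input sum recovery.** The server receives $Y=\sum_k\mathbf A_kW_k+\Psi_0\mathbf HZ_\Sigma$. The second term lies in $\ker\mathbf D$, so $\mathbf DY=S$ by (12).

**Proof of relay security.** The view $X_{:,i}$ is a function of $W$ plus the mask $\Psi_i\mathbf HZ_\Sigma$. By (13), this mask is uniform on $\bigoplus_kV_{k,i}$. Hence $X_{:,i}$ is uniform on that space for every value of $W$, which gives (4).

**Proof of server security.** By (13), the mask $\Psi_0\mathbf HZ_\Sigma$ is uniform on $\ker\mathbf D$. Given $W$, the vector $Y$ is therefore uniform on $\{w\in E:\mathbf Dw=S\}$. This distribution depends on $W$ only through $S$, which gives (3).

This proves the achievability part of Theorem 1.

## VI. Converse: Lower Bounds on Communication and Key Rates

Fix any scheme, linear or not, that achieves $\mathbf R$. In this section, all entropies and mutual informations are divided by $L$, so $H(W_k)=H(S)=1$. Define

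$$\bar x_{k,i}=H(X_{k,i}\mid X_{1,i},\dots,X_{k-1,i}),\qquad y_i=H(Y_i\mid Y_1,\dots,Y_{i-1}),\qquad\tau=\sum_kH(Z_k)-H(Z).$$

We will verify (C1)–(C5) for these $y_i$ and for

$$x_{k,i}=\min\{\bar x_{k,i},y_i\},\qquad t=\min\{\tau,1\}.$$

Write $\bar x_i(\mathcal G)=\sum_{k\in\mathcal G}\bar x_{k,i}$. Then $\min\{y_i,\bar x_i(\mathcal G)\}=\min\{y_i,x_i(\mathcal G)\}$, so $\bar x$ may replace $x$ in (6).

The chain rule and (2)–(4) give

$$H(Y\mid W)=H(Y\mid S)=y-1,\qquad H(X_{:,i}\mid W)=H(X_{:,i})=\bar x_i([K]). \tag{14}$$

The quantity $\tau$ is the total correlation of the keys. By subadditivity of entropy,

$$I(Z_{\mathcal G};Z_{\mathcal G^c})=H(Z_{\mathcal G})+H(Z_{\mathcal G^c})-H(Z)\le\tau\quad\text{for every }\mathcal G\subseteq[K]. \tag{15}$$

### A. Two Entropy Lemmas

The first lemma refines the cut-set argument of [1, Sec. VI]. A group must spend one unit of its flow on its inputs. This limits the randomness it can contribute beyond the keys of the other users.

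**Lemma 4.** *For every nonempty $\mathcal G\subseteq[K]$, every $i\in[N]$ and every $k\in[K]$,*

$$H(Y\mid W,Z_{\mathcal G^c})\le v(\mathcal G)-1, \tag{16}$$

$$H(X_{:,i}\mid W,Z_{\mathcal G^c})\le\bar x_i(\mathcal G)+v_i(\mathcal G)-1, \tag{17}$$

$$v_i(\{k\})\ge1-\tau. \tag{18}$$

*Proof.* Let $O=(W_{\mathcal G^c},Z_{\mathcal G^c})$. Since $\mathcal G$ is nonempty, $H(S\mid O)=1$. The variable $O$ determines all messages of the users outside $\mathcal G$. The chain rule therefore gives $H(X_{:,l}\mid O)\le\bar x_l(\mathcal G)$ for every relay $l$. Since $Y_l$ is a function of $X_{:,l}$,

$$H(Y_l\mid Y_1,\dots,Y_{l-1},O)\le\min\{y_l,\bar x_l(\mathcal G)\}.$$

Now sum over $l$. If we also condition on $X_{:,i}$, the term $l=i$ vanishes. Thus

$$H(Y\mid O)\le v(\mathcal G),\qquad H(Y\mid X_{:,i},O)\le v_i(\mathcal G). \tag{19}$$

The sum $S$ is a function of $Y$, and $(S,O)$ is a function of $(W,Z_{\mathcal G^c})$. Hence

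$$v(\mathcal G)\ge H(Y\mid O)=1+H(Y\mid S,O)\ge1+H(Y\mid W,Z_{\mathcal G^c}),$$

$$\bar x_i(\mathcal G)+v_i(\mathcal G)\ge H(X_{:,i},Y\mid O)=1+H(X_{:,i},Y\mid S,O)\ge1+H(X_{:,i}\mid W,Z_{\mathcal G^c}).$$

These are (16) and (17).

For (18), take $\mathcal G=\{k\}$. By (2) and (19),

$$1=I(S;X_{:,i}\mid O)+H(S\mid X_{:,i},O)\le I(W_k;X_{k,i}\mid O)+v_i(\{k\}).$$

Relay security gives $I(W_k;X_{k,i})=0$, so

$$\begin{aligned}I(W_k;X_{k,i}\mid O)&\le I(W_k;X_{k,i},O)=I(W_k;O\mid X_{k,i})\\&\le I(W_k,Z_k;O)=I(Z_k;Z_{\{k\}^c})\le\tau.\end{aligned}$$

The second line uses that $X_{k,i}$ is a function of $(W_k,Z_k)$, that the inputs are independent of each other and of the keys, and (15). ∎

The second lemma combines the contributions of the groups. Its proof is a variant of the standard comparison between total correlation and dual total correlation; see, for example, [17].

**Lemma 5.** *For every function $A$ of $(W,Z)$ and every split,*

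$$H(A\mid W)\le\sum_{k\in\mathcal T}H(Z_k)+\sum_{j=1}^mH(A\mid W,Z_{\mathcal G_j^c})+(m-1)\tau. \tag{20}$$

*Proof.* If $m=0$, the right side equals $H(Z)$, and the claim is immediate.

Let $m\ge1$. Let $P_j$ denote the keys of $\mathcal T\cup\mathcal G_1\cup\dots\cup\mathcal G_{j-1}$, and let $F_j$ denote the keys of $\mathcal G_{j+1}\cup\dots\cup\mathcal G_m$. Then

$$H(A\mid W)=I(A;Z\mid W)\le H(Z_{\mathcal T})+\sum_{j=1}^mI(A;Z_{\mathcal G_j}\mid W,P_j).$$

For each $j$,

$$I(A;Z_{\mathcal G_j}\mid W,P_j)\le I(A,F_j;Z_{\mathcal G_j}\mid W,P_j)=I(F_j;Z_{\mathcal G_j}\mid P_j)+H(A\mid W,Z_{\mathcal G_j^c}).$$

The term $I(F_j;Z_{\mathcal G_j}\mid P_j)$ is zero for $j=m$, because $F_m$ is empty. For $j<m$ it is at most $I(P_j,F_j;Z_{\mathcal G_j})$, which is at most $\tau$ by (15). ∎

### B. Proof of (C1)–(C5)

*Conditions (C1)–(C3).* We have $y_i\le H(Y_i)\le R_{Y,i}$ and $x_{k,i}\le H(X_{k,i})\le R_{X,k,i}$. Relay security gives $H(X_{k,i})=H(X_{k,i}\mid W)\le H(Z_k)\le R_{Z,k}$. This proves (C1). Condition (C2) follows from (16), (18) and $v_i\ge0$. Both quantities in (14) are at most $H(Z)\le R_{Z_\Sigma}$, which proves (C3).

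*Conditions (C4) and (C5).* Apply Lemma 5 with $A=Y$, and use (14) and (16):

$$y-1\le\sum_{k\in\mathcal T}R_{Z,k}+\sum_j\big(v(\mathcal G_j)-1\big)+(m-1)\tau. \tag{21}$$

Next apply Lemma 5 with $A=X_{:,i}$, and use (14) and (17). The terms $\bar x_i(\mathcal G_j)$ appear on both sides and cancel. Since $x_{k,i}\le\bar x_{k,i}$, we get

$$x_i(\mathcal T)\le\sum_{k\in\mathcal T}R_{Z,k}+\sum_j\big(v_i(\mathcal G_j)-1\big)+(m-1)\tau. \tag{22}$$

If $\tau\le1$, then (21) and (22) are exactly (C4) and (C5).

Suppose that $\tau>1$, so that $t=1$. For $m\le1$ we have $(m-1)\tau\le(m-1)t$, so (21) and (22) still imply (C4) and (C5). For $m\ge2$, the group terms in (C4) and (C5) are $v(\mathcal G_j)$ and $v_i(\mathcal G_j)$. Both functions are subadditive, so these inequalities follow from the ones for the split $(\mathcal T;\mathcal T^c)$.

Every achievable vector thus lies in the projection of $\mathcal P$, which is closed. This completes the proof of Theorem 1. ∎

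## VII. Discussion: Closed Forms and the Case $B=K$

We now prove Theorem 2. Note that (C1) gives $v(\{k\})=\sum_lx_{k,l}$ and $v_i(\{k\})=\sum_{l\ne i}x_{k,l}$.

### A. Biregular Graphs with $B\le N-1$ and $K\ge N$

Let $d=KB/N$ be the number of users per relay. Then $d\ge B$ and

$$K-d=\frac KN(N-B)\ge N-B\ge1. \tag{23}$$

**Converse.** By (C2), $\sum_{i\in\mathcal B_k}x_{k,i}\ge1$. With (C1), this gives $R_X\ge1$, $BR_Z\ge1$ and $\sum_{i\in\mathcal B_k}y_i\ge1$. Summing the last inequality over $k$ gives $y\ge K/d=N/B$. Hence $R_Y\ge1/B$, and $R_{Z_\Sigma}\ge N/B-1$ by (C3). Finally, $\sum_ix_i([K])\ge K$, so (C3) also gives $R_{Z_\Sigma}\ge K/N$.

**Achievability.** Set $x_{k,i}=R_{X,k,i}=1/B$ on every link, and set $y_i=R_{Y,i}=R_{Z,k}=1/B$. Let $R_{Z_\Sigma}=\max\{K/N,N/B-1\}$. Take $t=a/B$, where $a=\min\{B,K-d\}\ge1$. Then (C1)–(C3) hold.

Write $\mathcal B_{\mathcal G}=\bigcup_{k\in\mathcal G}\mathcal B_k$. Multiplied by $B$, conditions (C4) and (C5) read

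$$|\mathcal T|+\sum_j\big(|\mathcal B_{\mathcal G_j}|-B+a\big)\ge N-B+a, \tag{24}$$

$$|\mathcal T\setminus\mathcal U_i|+\sum_j\big(|\mathcal B_{\mathcal G_j}\setminus\{i\}|-B+a\big)\ge a. \tag{25}$$

A relay outside $\bigcup_j\mathcal B_{\mathcal G_j}$ has all of its $d$ users in $\mathcal T$. Counting links shows that there are at most $B|\mathcal T|/d\le|\mathcal T|$ such relays. Thus $|\mathcal T|+\sum_j|\mathcal B_{\mathcal G_j}|\ge N$, which proves (24) when $m\le1$ or $a=B$. In the remaining case, $m\ge2$ and $a=K-d$. Each group contributes at least $a$, and $2a\ge N-B+a$ by (23).

In (25), each group contributes at least $a-1\ge0$. A group that contains a user outside $\mathcal U_i$ contributes at least $a$. If there is no such group, then $|\mathcal T\setminus\mathcal U_i|=K-d\ge a$. This proves part (a).

### B. Complete Graphs

**Converse.** Let $\mu=\frac1{KN}\sum_{k,i}x_{k,i}$. Conditions (C1)–(C3) give

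$$\frac1N\le\mu\le\min\Big\{\frac{R_X}N,\ \frac{R_{Z_\Sigma}}K,\ R_Z\Big\}. \tag{26}$$

In particular, $R_X\ge1$ and $R_{Z_\Sigma}\ge K/N$. We apply (C5) to three splits, and in each case we average over $i$.

- The split $(\emptyset;[K])$ gives $y-y_i\ge1$, and hence $R_Y\ge y/N\ge1/(N-1)$.
- The split with $\mathcal T=[K]$ gives $t\le K(R_Z-\mu)$.
- The split into $K$ singleton groups gives $(K-1)t\ge K\big(1-(N-1)\mu\big)$.

Eliminating $t$ from the last two inequalities yields

$$(K-1)R_Z+(N-K)\mu\ge1. \tag{27}$$

If $K\ge N$, the lower bound on $\mu$ in (26) turns (27) into $(K-1)R_Z\ge K/N$. If $K<N$, the upper bounds on $\mu$ give (7) and $(N-1)R_Z\ge1$.

**Achievability.** Let $\xi\in[\frac1N,\frac1{N-1}]$ and $\delta=\frac{1-(N-1)\xi}{K-1}\ge0$. Set

$$x_{k,i}=R_{X,k,i}=\xi,\quad y_i=R_{Y,i}=\frac1{N-1},\quad R_{Z,k}=\xi+\delta,\quad R_{Z_\Sigma}=K\xi,\quad t=K\delta.$$

Then $t\le\frac K{N(K-1)}\le1$ and $y-1=\frac1{N-1}\le2\xi\le K\xi$. Moreover,

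$$v(\{k\})=N\xi\ge1,\qquad v(\{k\})-1+t=\xi+\delta,\qquad v_i(\{k\})-1+t=\delta.$$

So (C1)–(C3) hold, and every term on the left sides of (C4) and (C5) is nonnegative.

A group with at least two users has $x_l(\mathcal G)\ge2\xi\ge y_l$ for every $l$. Hence $v(\mathcal G)=y$ and $v_i(\mathcal G)=1$, and this group alone supplies the right sides of (C4) and (C5). If there is no such group, then each user, whether in $\mathcal T$ or in a singleton group, contributes $\xi+\delta$ to (C4) and $\delta$ to (C5). The totals are $K\xi+t\ge y-1+t$ and $t$, as required. Therefore

$$\Big(N\xi,\ \frac1{N-1},\ \frac{1-(N-K)\xi}{K-1},\ K\xi\Big)\in\mathcal R^*. \tag{28}$$

Taking $\xi=1/N$ proves part (b). For part (c), take any tuple in the stated region and put $\xi=\min\{\frac{R_X}N,\frac{R_{Z_\Sigma}}K,\frac1{N-1}\}$. The point (28) is then at most that tuple in every coordinate. This completes the proof of Theorem 2. ∎

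## VIII. Conclusion

We determined the optimal communication and key rate region of two-hop HSA without collusion for every association graph. The region is polyhedral, does not depend on the field, and is attained by linear schemes. Its specializations extend the main theorem of [1] to biregular graphs with $K\ge N$ and close the case $B=K$.

The scheme may need long inputs, and we have not tried to minimize their length. We have also not treated collusion or dropouts. Under collusion, the correlation of the keys must be controlled conditionally on each coalition, and we do not know whether a comparable description exists.

## Appendix: Proof of Lemma 2

For a linear map $\mathbf D:E\to\mathbb F^c$, define

$$\Theta_{\mathbf D}:\bigoplus_kV_k\to E\oplus(\mathbb F^c)^K,\qquad(u_k)_k\mapsto\Big(\sum_ku_k,\ \mathbf Du_1,\dots,\mathbf Du_K\Big).$$

A generic $\mathbf D$ maps every $V_k$ onto $\mathbb F^c$. For any such $\mathbf D$, the left side of (9) equals $\operatorname{rank}\Theta_{\mathbf D}-Kc$. It therefore suffices to find one map that satisfies the conclusion.

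We use the following standard fact. If $\operatorname{rank}(\mathbf M_0+\epsilon\mathbf M_1)\le\operatorname{rank}\mathbf M_0$ for all $\epsilon\in\mathbb F$, then

$$\mathbf M_1(\ker\mathbf M_0)\subseteq\operatorname{im}\mathbf M_0. \tag{29}$$

To see this, suppose that $\mathbf M_0u=0$ and $\mathbf M_1u\notin\operatorname{im}\mathbf M_0$. Let $\mathbf M_0e_1,\dots,\mathbf M_0e_r$ be a basis of $\operatorname{im}\mathbf M_0$. The $r$ vectors $(\mathbf M_0+\epsilon\mathbf M_1)e_l$ and the vector $\mathbf M_1u$ are independent at $\epsilon=0$, and hence at some $\epsilon\ne0$. For this $\epsilon$, all $r+1$ vectors lie in the image of $\mathbf M_0+\epsilon\mathbf M_1$, a contradiction.

**Step 1: the case $c=1$.** Each partition $\{\mathcal G_1,\dots,\mathcal G_m\}$ of $[K]$ gives a family $(V_{\mathcal G_j})_j$, and hence a map $\Theta_\varphi$ for each functional $\varphi$ on $E$. Choose $\varphi$ so that it is nonzero on every $V_k$ and, for every partition, maximizes the rank of $\Theta_\varphi$. These are finitely many generic conditions.

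Let $U=\sum_k(V_k\cap\ker\varphi)$. Among the partitions with

$$\sum_j(V_{\mathcal G_j}\cap\ker\varphi)=U, \tag{30}$$

choose one with the fewest parts. The partition into singletons shows that such partitions exist. From now on, $\Theta_\varphi$ refers to the chosen partition. We show that the sum in (30) is direct. This gives $\dim U=\sum_j(\dim V_{\mathcal G_j}-1)$, which proves (9).

Pick $w_j\in V_{\mathcal G_j}$ with $\varphi(w_j)=1$. For $j\ne l$,

$$(V_{\mathcal G_j}+V_{\mathcal G_l})\cap\ker\varphi=(V_{\mathcal G_j}\cap\ker\varphi)+(V_{\mathcal G_l}\cap\ker\varphi)+\mathbb F(w_j-w_l).$$

If $w_j-w_l$ were in $U$, merging these two parts would preserve (30). So the $w_j$ are distinct modulo $U$. Since $\mathbb F$ is infinite, some functional $\gamma$ on $E$ vanishes on $U$ and takes distinct values $\lambda_j=\gamma(w_j)$. On $V_{\mathcal G_j}$ we have $\gamma=\lambda_j\varphi$. Consequently, the functional

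$$(w,a_1,\dots,a_m)\mapsto\gamma(w)-\sum_j\lambda_ja_j$$

vanishes on $\operatorname{im}\Theta_\varphi$.

Let $(u_j)_j\in\ker\Theta_\varphi$. That is, $u_j\in V_{\mathcal G_j}\cap\ker\varphi$ and $\sum_ju_j=0$. For any functional $\psi$, apply (29) to the maps $\Theta_{\varphi+\epsilon\psi}$. It gives

$$(0,\psi(u_1),\dots,\psi(u_m))\in\operatorname{im}\Theta_\varphi,$$

so $\sum_j\lambda_j\psi(u_j)=0$. Since $\psi$ is arbitrary, $\sum_j\lambda_ju_j=0$. Thus $(\lambda_ju_j)_j$ also lies in $\ker\Theta_\varphi$.

Repeating the argument gives $\sum_j\lambda_j^pu_j=0$ for $p=0,\dots,m-1$. The Vandermonde matrix of the distinct $\lambda_j$ is invertible, so every $u_j$ is zero. Hence the sum in (30) is direct.

**Step 2: induction on $c$.** For $c=0$, the partition with one part proves (9). Let $c\ge1$. By induction and genericity, some $\mathbf D':E\to\mathbb F^{c-1}$ satisfies the lemma for all nonempty subfamilies at once. The spaces $V_k'=V_k\cap\ker\mathbf D'$ are nonzero. Apply Step 1 to them to obtain a functional $\varphi$ and a partition $\{\mathcal G_j\}$, and put $\mathbf D=(\mathbf D',\varphi)$. This map sends every $V_k$ onto $\mathbb F^c$.

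By the choice of $\mathbf D'$, each $\mathcal G_j$ has a partition $\{\mathcal G_{j,l}\}_l$ with $\dim V'_{\mathcal G_j}\ge\sum_l(\dim V_{\mathcal G_{j,l}}-c+1)$. Each of these partitions has at least one part, so

$$\dim\sum_k(V_k\cap\ker\mathbf D)=\sum_j(\dim V'_{\mathcal G_j}-1)\ge\sum_{j,l}(\dim V_{\mathcal G_{j,l}}-c).$$

The sets $\mathcal G_{j,l}$ partition $[K]$, which proves (9). ∎

## References

[1] X. Zhang, Z. Li, K. Wan, H. Sun, M. Ji, and G. Caire, "Fundamental limits of hierarchical secure aggregation with cyclic user association," arXiv:2503.04564, 2025.

[2] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," in *Proc. ACM CCS*, 2017.

[3] Y. Zhao and H. Sun, "Secure summation: Capacity region, groupwise key, and feasibility," arXiv:2205.08458, 2022.

[4] X. Zhang, K. Wan, H. Sun, S. Wang, M. Ji, and G. Caire, "Optimal communication and key rate region for hierarchical secure aggregation with user collusion," arXiv:2410.14035, 2024.

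[5] M. Xu, X. Han, K. Wan, and G. Ge, "On hierarchical secure aggregation against relay and user collusion," arXiv:2511.20117, 2025.

[6] M. Egger, C. Hofmeister, A. Wachter-Zeh, and R. Bitar, "Private aggregation in hierarchical wireless federated learning with partial and full collusion," arXiv:2306.14088, 2023.

[7] Q. Lu, J. Cheng, W. Kang, and N. Liu, "Capacity of hierarchical secure coded gradient aggregation with straggling communication links," arXiv:2412.11496, 2024.

[8] Z. Li, X. Zhang, J. Lv, J. Fan, H. Chen, and G. Caire, "Hierarchical secure aggregation with heterogeneous security constraints and arbitrary user collusion," arXiv:2507.14768, 2025.

[9] Z. Li, Y. Zhao, X. Zhang, and G. Caire, "On the fundamental limits of hierarchical secure aggregation with dropout and collusion resilience," arXiv:2603.19705, 2026.

[10] M. Lu, Z. Li, H. Chen, and M. Xie, "On the capacity of hierarchical secure aggregation with groupwise keys," arXiv:2604.26344, 2026.

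[11] L. Hu and S. Ulukus, "On the capacity region of individual key rates in vector linear secure aggregation," arXiv:2601.03241, 2026.

[12] M. Ye and E. Abbe, "Communication-computation efficient gradient coding," in *Proc. ICML*, 2018.

[13] R. Rado, "A theorem on independence relations," *Quart. J. Math. Oxford*, vol. 13, pp. 83–89, 1942.

[14] H. Perfect, "A generalization of Rado's theorem on independent transversals," *Proc. Cambridge Philos. Soc.*, vol. 66, pp. 513–515, 1969.

[15] L. Lovász, "Flats in matroids and geometric graphs," in *Combinatorial Surveys (Proc. Sixth British Combinatorial Conference)*, Academic Press, 1977, pp. 45–86.

[16] O. E. Raz and A. Wigderson, "Subspace arrangements, graph rigidity and derandomization through submodular optimization," arXiv:1901.09423, 2019.

[17] T. Austin, "Multi-variate correlation and mixtures of product measures," *Kybernetika*, vol. 56, 2020.
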